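# Minimax Spectral Ratings: Robustness to Any Number of Approximate Clones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Spectral Average of Kaisers, Gemp, Lanctot, Larson and Piliouras limits the influence of duplicated prompts, but its guarantee for approximate clones becomes vacuous as their number grows. We determine this noise leakage exactly, and then modify the rating to remove the dependence on the number of clones. Assume rewards in $[0,1]$, embeddings in dimension $d$, regularization $\gamma>0$, and two distance scales $0<a<b\le1$. Our **Minimax Spectral Rating** equals the Spectral Average whenever all prompts are at least $b$ apart, and it can be approximated in polynomial time. On every benchmark, adding $m$ clusters of diameter below $a$, with any sizes and rewards, changes it by at most $m/(m+\gamma d)$. If the added prompts lie within $\rho<a/2$ of $m$ existing prompts and inherit their rewards, the change is $O(\rho\min\{m/d,\sqrt{m/d}\})$. For $m\le\max\{d,e^{d/72}\}$, we compare these bounds with all ratings that have the same agreement property. The first is exactly optimal when $d$ divides $m$. The second, capped at 1, is optimal up to a factor depending only on $a,b,\gamma$.

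## KEYWORDS

Model Evaluation, Clone Robustness, Spectral Ratings, Zero-Sum Games

## 1 INTRODUCTION

Paraphrases are cheap. If a leaderboard responds to the number of times a question is asked, then anyone who contributes prompts can steer it. Kaisers et al. [8] address this with the Spectral Average, which normalizes performance by the second moment of the prompt embeddings. They prove that any number of exact copies of one prompt moves this rating by at most $1/d$.

Their main result, Theorem 4.5 of [8], treats $M$ approximate clones with a common reward and isotropic noise of variance $\sigma^2$. The bound contains a leakage term that grows with $M\sigma^2$. We show that this growth is real: one cluster of arbitrarily small diameter can pull the Spectral Average to any value. Deduplicating first does not settle the matter, because one inserted cluster can displace many legitimate prompts (Section 5.2).

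We therefore let two opposing players do the deduplication. An *advocate* selects non-redundant evidence of the model's successes, and a *critic* selects non-redundant evidence of its failures. The Spectral Average is concave in the first selection and convex in the second, so the game is tractable. A new cluster takes no option away from either player, and it gives each at most one prompt's worth of new evidence.

The contributions are as follows. **Minimax Spectral Ratings (Section 3):** We define a rating that agrees with the Spectral Average on separated benchmarks. **Exact Leakage (Section 4.1):** For the original rating, we give a sharp bound for arbitrary clusters and rewards, and correct a term in Theorem 4.5 of [8]. **Robustness for Every $M$ (Sections 4.3–4.4):** For the new rating, a cluster of diameter below $a$ has influence at most $1/(1+\gamma d)$. The influence of clones that inherit their rewards vanishes linearly with their radius. Neither bound involves $M$. **Optimality and Computation (Sections 4.5–4.6):** We prove lower bounds for every rating that agrees with the Spectral Average on separated benchmarks, and give a polynomial-time approximation algorithm.

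## 2 BACKGROUND

This section fixes notation, recalls the known guarantee, and introduces the convex body used in the construction. Standard matrix inequalities can be found in [5].

### 2.1 Benchmarks and the Spectral Average

Fix a model, a dimension $d\ge2$, and $\gamma>0$. A *benchmark* $\mathcal D$ is a finite, possibly empty, multiset of $N$ prompts $(v_i,r_i)$, with unit embeddings $v_i\in\mathbb R^d$ and rewards $r_i\in[0,1]$. A *rating* is a real function of benchmarks. The Spectral Average is

$$\bar\lambda(\mathcal D)=\frac1d\operatorname{Tr}(C^{-1}A),\qquad C=\gamma I+\sum_i v_iv_i^T,\qquad A=\sum_i r_iv_iv_i^T .$$

We write $f(x)=x/(\gamma+x)$ and $\psi(x)=x/(1+x)$.

### 2.2 The Known Bound for Approximate Clones

Let $v$ be a unit vector and $\Pi=I-vv^T$. Kaisers et al. add $M$ clones $z_k$ with a common reward, drawn from a law that is rotationally symmetric about $v$ and has $\mathbb E\|\Pi z_k\|^2=\sigma^2$. Their analysis replaces $B=\sum_kz_kz_k^T$ by its mean

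$$\mathbb EB=\alpha_Mvv^T+\epsilon_M\Pi,\qquad \alpha_M=M(1-\sigma^2),\quad \epsilon_M=\frac{M\sigma^2}{d-1}.\tag{1}$$

Put $h_v=v^TC^{-1}v$ and $\bar h=\operatorname{Tr}(\Pi C^{-1})/(d-1)$. Let $\delta$ bound the distance from every added reward to every Rayleigh quotient $x^TAx/x^TCx$. Their Theorem 4.5 states

$$|\Delta\bar\lambda|\le\frac\delta d\Big[\psi\big((\alpha_M-\epsilon_M)h_v\big)+(d-1)\,\psi(\epsilon_M\bar h)\Big].\tag{2}$$

For each small $\sigma>0$, the right side tends to the trivial bound $\delta$ as $M\to\infty$.

### 2.3 Clusters, Clones and Separation

Fix $0<a<b\le1$ and put $g=(b-a)/2$. Distances are Euclidean.

- A *cluster* is a finite collection of prompts whose pairwise distances are less than $a$.
- A *$\rho$-clone* of a prompt $(v,r)$ is a prompt $(z,r)$ with $\|z-v\|\le\rho$.
- A benchmark is *separated* if its pairwise distances are at least $b$.
- A rating is *faithful* if it equals $\bar\lambda$ on every separated benchmark.

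We measure the robustness of a rating $F$ by two suprema of $|F(\mathcal D')-F(\mathcal D)|$, each over all benchmarks $\mathcal D$. In the **cluster influence** $\mathcal I_F(m)$, we form $\mathcal D'$ by adding at most $m$ clusters with arbitrary rewards. In the **clone modulus** $\omega_F(m,\rho)$, we form $\mathcal D'$ by adding $\rho$-clones of at most $m$ prompts of $\mathcal D$. The number of added prompts is unrestricted in both.

### 2.4 The Theta Body

The *theta body* of a graph [7, 12, 13] is a convex relaxation of its independent sets. It consists of the vectors $(\|y_\ell\|^2)_\ell$, indexed by vertices, for which $y_\ell\perp y_{\ell'}$ on every edge and $\langle y_0,y_\ell\rangle=\|y_\ell\|^2$ for a common unit vector $y_0$. Convex quadratic functions can be minimized over it to any prescribed accuracy in polynomial time [7, Sections 4.3 and 9.3].

## 3 METHOD: MINIMAX SPECTRAL RATINGS

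We write the Spectral Average as a payoff, describe the strategies, and define the rating as the value of the game.

### 3.1 The Spectral Average as a Payoff

For nonnegative weight vectors $w,u$, define the **success matrix** and **failure matrix**

$$P_w=\sum_iw_ir_iv_iv_i^T,\qquad Q_u=\sum_iu_i(1-r_i)v_iv_i^T .$$

For $P,Q\succeq0$ and $K=\gamma I+P+Q$, let

$$\Phi(P,Q)=\operatorname{Tr}(K^{-1}P)=d-\operatorname{Tr}\big(K^{-1}(\gamma I+Q)\big)\in[0,d].\tag{3}$$

Then $\bar\lambda=\Phi(P_{\mathbf 1},Q_{\mathbf 1})/d$. Matrix inversion is operator decreasing and operator convex. Hence the first form in (3) shows that $\Phi$ is decreasing and convex in $Q$, and the second shows that it is increasing and concave in $P$.

### 3.2 Fractional Deduplication

A player places *tokens* on prompts. A token of strength $t\in[0,1]$ occupies a ball of radius $a/2+gt$ and earns weight $t^2$. We would like the balls to be disjoint, and we relax this requirement through the theta body.

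**Definition 3.1 (Admissible Weights).** A *certificate* is a unit vector $y_0$ in some Euclidean space, together with a finite list of tokens $(i_\ell,t_\ell,y_\ell)$. Here $i_\ell$ is a prompt, $t_\ell\in[0,1]$, and the vector $y_\ell$ satisfies $\langle y_0,y_\ell\rangle=\|y_\ell\|^2$. We call $x_\ell=\|y_\ell\|^2$ the token's *mass*. Two tokens $\ell\ne\ell'$ *conflict* if

$$\|v_{i_\ell}-v_{i_{\ell'}}\|<a+g(t_\ell+t_{\ell'}),\tag{4}$$

and conflicting tokens must satisfy $y_\ell\perp y_{\ell'}$. The certificate yields the weights $w_i=\sum_{\ell:\,i_\ell=i}t_\ell^2x_\ell$. The set of all such weight vectors is $W(\mathcal D)$.

**Lemma 3.2.**

1. *The tokens on any cluster have total mass at most 1. In particular, $W(\mathcal D)\subseteq[0,1]^N$.*
2. *If $\mathcal D\subseteq\mathcal D'$, padding with zeros maps $W(\mathcal D)$ into $W(\mathcal D')$, and restriction maps $W(\mathcal D')$ into $W(\mathcal D)$.*
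3. *If $\mathcal D$ is separated, then $\mathbf 1\in W(\mathcal D)$.*

*Proof.* Tokens on a cluster conflict pairwise. The sum $y$ of their vectors therefore satisfies $\|y\|^2=\sum x_\ell=\langle y_0,y\rangle\le\|y\|$, which proves (1). A certificate stays valid when unused prompts are added or tokens are deleted, which proves (2). For (3), put one token $(i,1,y_0)$ on each prompt. There are no conflicts, since $a+2g=b$. □

### 3.3 The Rating

The **Minimax Spectral Rating** is

$$R(\mathcal D)=\frac1d\ \sup_{w\in W(\mathcal D)}\ \inf_{u\in W(\mathcal D)}\Phi(P_w,Q_u).\tag{5}$$

It needs no cluster labels and no record of which prompts were added.

**Proposition 3.3.** *The rating $R$ takes values in $[0,1]$, is nondecreasing in each reward, and is faithful.*

*Proof.* The range follows from (3). Raising a reward increases $P_w$, decreases $Q_u$, and leaves $W(\mathcal D)$ unchanged. On a separated benchmark, $\mathbf 1$ is the largest admissible vector, so by monotonicity it is optimal for both players. □

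## 4 THEORETICAL ANALYSIS

We first determine how far clones can move the original rating. We then prove the two main bounds for $R$, followed by lower bounds and an algorithm.

### 4.1 Noise Leakage of the Spectral Average

We use the notation of Section 2.2. Let $\mu_1\le\dots\le\mu_{d-1}$ be the eigenvalues of the compression of $C$ to $v^\perp$, and define

$$\Lambda(E)=\max\Big\{\sum_j\frac{\beta_j}{\mu_j+\beta_j}:\ \beta_j\ge0,\ \sum_j\beta_j=E\Big\}.$$

**Theorem 4.1 (Exact Leakage).** *Add arbitrary prompts $(z_k,s_k)$, and let $E=\sum_k\|\Pi z_k\|^2$.*

1. *We have $|\Delta\bar\lambda|\le\frac\delta d\,[1+\Lambda(E)]$. For every choice of the original embeddings, $v$ and $E$, the bracket cannot be reduced.*
2. *If the $z_k$ are random and satisfy (1), and $\delta$ is a nonrandom bound, then*
$$\mathbb E|\Delta\bar\lambda|\le\frac\delta d\big[\psi(\alpha_Mh_v)+(d-1)\psi(\epsilon_M\bar h)\big].$$
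3. *For every $\rho>0$, we have $\mathcal I_{\bar\lambda}(1)=\omega_{\bar\lambda}(1,\rho)=1$.*

The proof is in Appendix A. Part 2 concerns the sampled clones themselves and allows unequal rewards.

Part 2 has $\alpha_M$ where (2) has $\alpha_M-\epsilon_M$, and this correction is needed. Take $d=2$, $\gamma=1$, $v=e_1$, and prompts $e_1,e_2$ with reward 0. Add $(\sqrt3/2,\pm1/2)$ with reward 1. Then $B$ equals the matrix in (1) with $M=2$ and $\sigma^2=1/4$. The shift is $11/35$, whereas (2) gives $4/15$.

Part 3 shows that a nontrivial bound uniform in $M$ requires a different rating.

### 4.2 Sensitivity of the Game

**Lemma 4.2 (Payoff Sensitivity).** *Let $P,Q\succeq0$ and $K=\gamma I+P+Q$.*

1. *Adding $B\succeq0$ to either argument changes $\Phi(P,Q)$ by at most*
$$\operatorname{Tr}\big((K+B)^{-1}B\big)\le\operatorname{Tr}f(B)\le\frac{d\operatorname{Tr}B}{\gamma d+\operatorname{Tr}B}\le\frac{\operatorname{Tr}B}\gamma .$$
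2. *Let $F(X)$ be either $\Phi(P+XX^T,Q)$ or $\Phi(P,Q+XX^T)$. For matrices $X,X'$ of equal size, put $k=\operatorname{rank}X$ and $e=\|X'-X\|_F/\sqrt\gamma$. Then*
$$|F(X')-F(X)|\le\min\{\sqrt d\,e,\ \sqrt k\,e+e^2\}.$$

*Proof.* (1) Let $G=K^{-1}-(K+B)^{-1}\succeq0$. By (3), the two changes have magnitudes $\operatorname{Tr}(G(\gamma I+Q))$ and $\operatorname{Tr}(GP)$. These sum to $\operatorname{Tr}(GK)=\operatorname{Tr}((K+B)^{-1}B)$. The remaining inequalities follow from $K\succeq\gamma I$ and the concavity of $f$.

(2) Put $K_X=K+XX^T$. Up to a sign and an additive constant, $F(X)=\operatorname{Tr}(K_X^{-1}H)$, where $H=\gamma I+Q$ or $H=P$. Define
$$S=K_X^{-1/2}HK_X^{-1/2},\qquad Y=K_X^{-1/2}X.$$
Then $\nabla F=\pm2K_X^{-1/2}SY$. Since $H+XX^T\preceq K_X$, we have $YY^T\preceq I-S$. Consequently
$$\|SY\|^2\le\|S(I-S)S\|\le\max_{0\le s\le1}s^2(1-s)<\tfrac14 .$$
Thus $\nabla F$ has operator norm at most $\gamma^{-1/2}$ everywhere. By duality with the nuclear norm, all $X_1,X_2$ satisfy
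$$|F(X_1)-F(X_2)|\le\sqrt{\operatorname{rank}(X_1-X_2)/\gamma}\ \|X_1-X_2\|_F.\tag{6}$$
This gives the bound $\sqrt d\,e$.

For the other bound, let $J$ be the orthogonal projection onto the row space of $X$. The matrix $X'J-X=(X'-X)J$ has rank at most $k$, so (6) gives $|F(X'J)-F(X)|\le\sqrt k\,e$. Moreover,
$$X'X'^T-(X'J)(X'J)^T=(X'-X)(I-J)(X'-X)^T$$
is positive semidefinite with trace at most $\gamma e^2$. Part 1 gives $|F(X')-F(X'J)|\le e^2$. □

**Lemma 4.3 (Imitation).** *Consider the game (5) with strategy sets $W\subseteq W'$. Suppose that for each $w'\in W'$ there is $w\in W$ such that, for all $H\succeq0$,*
$$\Phi(P_{w'},H)\le\Phi(P_w,H)+\xi,\qquad \Phi(H,Q_{w'})\ge\Phi(H,Q_w)-\xi .$$
*Then the two ratings differ by at most $\xi/d$.*

*Proof.* Restricting the critic to $W$ and using the first inequality gives
$$\sup_{W'}\inf_{W'}\Phi\le\sup_{W'}\inf_{W}\Phi\le\sup_W\inf_W\Phi+\xi .$$
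Restricting the advocate and using the second gives
$$\sup_{W'}\inf_{W'}\Phi\ge\sup_{W}\inf_{W'}\Phi\ge\sup_W\inf_W\Phi-\xi .\qquad\square$$

When $\mathcal D\subseteq\mathcal D'$, we regard $W(\mathcal D)$ as a subset of $W(\mathcal D')$ by Lemma 3.2.

### 4.3 Bounded Influence of Arbitrary Clusters

**Theorem 4.4 (Bounded Influence for Every $M$).** *Let $\mathcal D'$ be obtained from any benchmark $\mathcal D$ by adding at most $m$ clusters, with any sizes and rewards. Then*

$$|R(\mathcal D')-R(\mathcal D)|\le\frac m{m+\gamma d}.\tag{7}$$

*Two further bounds hold, where $z_k$ denotes the added embeddings.*

1. *If $m=1$ and $\|(I-vv^T)z_k\|\le\sigma$ for some unit $v$ and all $k$, the shift is at most*
$$\frac1d\Big[\frac1{1+\gamma}+\frac{\sigma^2}\gamma\Big].\tag{8}$$
2. *If $\mathcal D$ is separated, the shift is at most $\frac md\max_kz_k^TC^{-1}z_k$.*

*Proof.* Given $w'\in W(\mathcal D')$, let $w$ be its restriction to $\mathcal D$. By Lemma 3.2, $w$ is admissible and the added prompts have total weight at most $m$. Each of $P_{w'}-P_w$ and $Q_{w'}-Q_w$ therefore has the form
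$$B=\sum_kc_kz_kz_k^T,\qquad c_k\ge0,\quad\sum_kc_k\le m.\tag{9}$$
By Lemma 4.2(1), Lemma 4.3 applies with $\xi=dm/(\gamma d+m)$. This proves (7).

For (8), extend $v$ to an orthonormal basis. Since $f$ is concave, in this basis
$$\operatorname{Tr}f(B)\le\sum_jf(B_{jj})\le f(1)+\sigma^2/\gamma .$$
Use this number as $\xi$.

Finally, suppose $\mathcal D$ is separated. Then either player can use the all-ones vector on $\mathcal D$, and no strategy exceeds it there. With $B$ ranging over (9),
$$\inf_B\Phi(P_{\mathbf 1},Q_{\mathbf 1}+B)\le d\,R(\mathcal D')\le\sup_B\Phi(P_{\mathbf 1}+B,Q_{\mathbf 1}).$$
By Lemma 4.2(1) with $K=C$, each of these payoffs differs from $d\,R(\mathcal D)$ by at most $\operatorname{Tr}(C^{-1}B)\le m\max_kz_k^TC^{-1}z_k$. □

Like (2), bound (8) has a signal term and a noise term. The noise energy $M\sigma^2$ has been replaced by $\sigma^2$. For the values $d=768$ and $\gamma=10$ used in [8], bound (7) limits the influence of any cluster to $1/7681$.

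### 4.4 Vanishing Influence of Approximate Clones

If clones inherit their rewards, their influence tends to zero with their radius. This holds even when every prompt is cloned at once.

**Theorem 4.5 (Lipschitz Robustness to Clones).** *Let $0\le\rho<a/2$ and $\kappa=\rho\sqrt{(1+g^{-2})/\gamma}$. Then*

$$\omega_R(m,\rho)\le\min\Big\{(\kappa+\kappa^2)\frac md,\ \ \kappa\sqrt{\frac md}\Big\}.\tag{10}$$

*In particular, exact clones leave $R$ unchanged.*

*Proof.* Let $\mathcal D'$ extend $\mathcal D$ by $\rho$-clones of at most $m$ parents, and take a certificate for $w'\in W(\mathcal D')$. Move each token that lies on a clone to the clone's parent. Keep its vector $y_\ell$, and lower its strength to
$$\tilde t_\ell=\max\{t_\ell-\rho/g,\,0\}.$$
Delete the moved tokens with $\tilde t_\ell=0$. Leave the tokens on original prompts as they are.

Moving a surviving token lowers the left side of (4) by at most $\rho$, and it lowers the right side by exactly $\rho$. No new conflict arises, so the new list certifies some $w\in W(\mathcal D)$.

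Consider a token $\ell$ that was on a clone $z$ with parent $v$ and reward $r$. Give it the column $\sqrt{x_\ell r}\,t_\ell z$ in a matrix $X'$, and the column $\sqrt{x_\ell r}\,\tilde t_\ell v$ in a matrix $X$. With $P_0$ the contribution of the other tokens,
$$P_{w'}=P_0+X'X'^T,\qquad P_w=P_0+XX^T,\qquad\operatorname{rank}X\le m .$$
Since $z$ and $v$ are unit vectors,
$$\|t_\ell z-\tilde t_\ell v\|^2=(t_\ell-\tilde t_\ell)^2+t_\ell\tilde t_\ell\|z-v\|^2\le\rho^2/g^2+\rho^2=\gamma\kappa^2 .$$
The clones of one parent form a cluster, because $2\rho<a$. The tokens on clones thus have total mass at most $m$, and so $\|X'-X\|_F\le\kappa\sqrt{\gamma m}$.

The same statements hold for $Q_{w'}$ and $Q_w$, with $1-r$ in place of $r$. By Lemma 4.2(2), Lemma 4.3 applies with $\xi=\min\{m(\kappa+\kappa^2),\kappa\sqrt{md}\}$. □

The originals need not remain in the benchmark. Suppose each of the $N$ prompts of a separated benchmark $\mathcal D$ is replaced by one or more $\rho$-clones, giving $\mathcal D'$. The multiset union of the two benchmarks extends each by clones of at most $N$ prompts. Hence $|R(\mathcal D')-\bar\lambda(\mathcal D)|\le2\kappa\sqrt{N/d}$.

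### 4.5 Optimality

The following bounds apply to all faithful ratings, whether or not they are efficiently computable.

**Theorem 4.6 (Lower Bounds).** *Let $F$ be faithful and $1\le m\le\max\{d,e^{d/72}\}$.*

1. *If $m\le d$, then $\mathcal I_F(m)\ge m/((1+\gamma)d)$. If $d$ divides $m$, then $\mathcal I_F(m)\ge m/(m+\gamma d)$.*
2. *There is $c_\gamma>0$, depending only on $\gamma$, such that for $0<\rho\le1$,*
$$\omega_F(m,\rho)\ge c_\gamma\min\Big\{1,\ \rho\,\frac md,\ \rho\sqrt{\frac md}\Big\}.$$

The proof is in Appendix B. In this range of $m$, there are three consequences.

- **Many clusters:** Bound (7) is exactly optimal when $d$ divides $m$.
- **Few clusters:** For $m\le d$, bound (7) is within a factor $1+1/\gamma$ of optimal. The signal term in (8) is exactly optimal.
- **Clones:** For fixed $a,b,\gamma$, bound (10), capped at 1, has the optimal order jointly in $\rho$, $m$ and $d$.

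Unlike $\bar\lambda$, the rating $R$ is not linear in the rewards. This cannot be avoided.

**Proposition 4.7 (Linear Ratings Fail).** *Let $F=\sum_ip_ir_i$ be a rating whose weights depend only on the embeddings. Let $S_1$ be its value on $e_1,\dots,e_d$ with all rewards 1. Then $\omega_F(d,0)\ge S_1/3$. If $F$ is faithful, this bound is $1/(3(1+\gamma))$.*

*Proof.* Write $\omega=\omega_F(d,0)$, and let $S_k$ be the total weight when each $e_j$ appears $k$ times. Taking all rewards equal to 1 gives $S_k\ge S_1-\omega$. Copies of an embedding have equal weights, since benchmarks are multisets.

Start with two copies of each $e_j$, with rewards 0 and 1. Clone either all the successes or all the failures until each $e_j$ appears $k$ times. The resulting ratings are $S_k(k-1)/k$ and $S_k/k$. Thus $2\omega\ge(S_1-\omega)(k-2)/k$. Let $k\to\infty$. □

### 4.6 Computation

**Proposition 4.8.** *For rational input, $R(\mathcal D)$ can be computed to additive error $\eta$ in time polynomial in the input size, $1/\gamma$ and $1/\eta$.*

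The proof, in Appendix C, rounds the strengths to a grid and runs projected gradient descent–ascent.

## 5 EXAMPLES

We give two examples in closed form. No experiments on real benchmarks are reported.

### 5.1 A Specialist and a Generalist

Take the prompts $e_1,\dots,e_d$, with $d\ge6$ and $\gamma=1$. A Specialist solves only $e_1$, and a Generalist solves everything else. Their ratings are $1/(2d)$ and $(d-1)/(2d)$ under both $\bar\lambda$ and $R$.

Add $M$ clones of $e_1$, divided equally among the vectors $\sqrt{1-\sigma^2}\,e_1\pm\sigma e_j$ for $j\ge2$, where $0<2\sigma<a$. The Spectral Averages become
$$\frac1d\Big[\frac{1+\alpha_M}{2+\alpha_M}+\frac{(d-1)\epsilon_M}{2+\epsilon_M}\Big]\qquad\text{and}\qquad\frac{d-1}{d(2+\epsilon_M)}.$$
The Specialist therefore wins once $M\ge(d-1)/\sigma^2$. Under $R$, each rating moves by at most $1/(d+1)$, which is less than half the initial gap. The Generalist stays ahead for every $M$.

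### 5.2 Ordinary Deduplication

Call two prompts neighbors if their distance is below a threshold $\tau\in(0,1]$. Two natural repairs are to weight each prompt by the inverse size of its neighborhood, or to deduplicate greedily in random order, before computing $\bar\lambda$.

Choose $\varphi\in(0,\pi/4]$ with $\sqrt2\sin\varphi=\tau$. Take the prompts $\cos\varphi\,e_1\pm\sin\varphi\,e_j$ for $j\ge2$, all with reward 1. No two are neighbors, so both repairs give a rating of at least $(1-1/d)f(\tau^2)$.

Each of these prompts is a neighbor of $e_1$, since $2\sin(\varphi/2)<\tau$. Add $M$ copies of $(e_1,1)$. As $M\to\infty$, the first repair sends all original weights to zero, and the second deletes all originals with probability tending to one. Both ratings tend to $f(1)/d$. Thus a single cluster has an influence that does not vanish as $d$ grows, while under $R$ its influence is at most $1/(1+\gamma d)$.

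## 6 DISCUSSION AND CONCLUSIONS

**Relation to Clone-Robust Weighting.** Procaccia, Schiffer and Zhang [16] use Voronoi weights to make reward learning stable under the addition of an approximate clone, assuming Lipschitz rewards. Berriaud and Wattenhofer [4] axiomatize and construct clone-robust weights in Euclidean space, and [3] treats general metric spaces. Lin and Lin [11] study density weights for collections of benchmarks. Our guarantees assume no smoothness of the rewards. By Proposition 4.7, no weighted mean with weights computed from the embeddings alone can satisfy Theorem 4.5.

**Relation to Game-Theoretic Evaluation.** Nash Averaging [1] and Deviation Ratings [14] obtain invariance to exact clones from equilibria of games built on score tables. Large jumps of Deviation Ratings under noisy clones are reported in [18]. We borrow the principle that duplicating a strategy does not change a game's value. In our game both players choose prompts, so a model's rating does not depend on its competitors.

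**Relation to Lipschitz Extensions.** Extending a statistic from well-behaved inputs to all inputs, with controlled sensitivity, is an established idea in differential privacy [6, 9]. McShane's theorem [15] supplies such extensions abstractly, but gives no algorithm. The theta body is classical. So is the water-filling problem that defines $\Lambda$; see [10] for related eigenvalue allocation in optimal design. The ingredients specific to this paper are the success–failure game and the variable-strength tokens, which absorb a displacement locally.

**Diameter versus Variance.** Theorem 4.4 assumes small diameter, while (2) assumes small variance. Variance alone cannot give an $O(1/d)$ bound uniform in $M$. Take $e_1,\dots,e_d$ and $M$ further copies of $e_1$, all with reward 1. This benchmark arises from the empty one by adding prompts of variance $(d-1)/(M+d)$ about $e_1$. It also arises from the orthonormal one by adding prompts of variance zero. Every faithful rating moves by at least $1/(2(1+\gamma))$ in one of these two steps.

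**Limitations.** The rating must be computed separately for each model, and the algorithm is far more expensive than a weighted mean. Like every rating invariant to exact clones, it ignores how often each outcome occurs among identical prompts. The scales $a,b$ must suit the embedding. We do not treat the Spectral Minimum or Maximum.

**Conclusion.** Sufficiently many approximate clones can control the Spectral Average. The Minimax Spectral Rating keeps its values on separated benchmarks and limits any cluster of diameter below $a$ to an influence of $1/(1+\gamma d)$, whatever its size.

## A DERIVATION OF THE LEAKAGE BOUNDS

We prove Theorem 4.1. Put
$$K=C+B,\qquad T=\operatorname{Tr}(K^{-1}B),\qquad G=C^{-1}-K^{-1}\succeq0.$$
Then
$$d\,\Delta\bar\lambda=\sum_ks_k\,z_k^TK^{-1}z_k-\operatorname{Tr}(GA).$$
The first term is $T$ times a weighted mean of the $s_k$. Since $\operatorname{Tr}(GC)=T$, diagonalizing $G$ shows that the second is $T$ times a weighted mean of Rayleigh quotients. Hence
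$$|\Delta\bar\lambda|\le\delta T/d.\tag{11}$$

### A.1 Arbitrary Clones

Let $B_\perp,C_\perp$ be the compressions to $v^\perp$, and let $\theta_1\ge\dots\ge\theta_{d-1}$ be the eigenvalues of $C_\perp^{-1/2}B_\perp C_\perp^{-1/2}$. The generalized eigenvalues of $(B,K)$ lie in $[0,1]$ and sum to $T$. Cauchy interlacing gives $T\le1+\sum_j\psi(\theta_j)$.

The trace rearrangement inequality gives $E=\operatorname{Tr}B_\perp\ge\sum_j\mu_j\theta_j$. Taking $\beta_j=\mu_j\theta_j$ and using the monotonicity of $\Lambda$, we obtain $T\le1+\Lambda(E)$. With (11), this proves the bound in part 1.

### A.2 Sharpness

Let $\beta$ attain $\Lambda(E)$, and let $u_j$ be orthonormal eigenvectors of $C_\perp$ for the $\mu_j$. For large $n$, add $n$ copies of each vector
$$\sqrt{1-\beta_j/(2n)}\;v\pm\sqrt{\beta_j/(2n)}\;u_j,\qquad j=1,\dots,d-1.$$
These vectors tend to $v$, their total noise energy is $E$, and
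$$B=(2n(d-1)-E)\,vv^T+\sum_j\beta_ju_ju_j^T.$$
By block inversion, $K^{-1}\to0\oplus(C_\perp+B_\perp)^{-1}$ as $n\to\infty$. Therefore $T=d-\operatorname{Tr}(K^{-1}C)\to1+\Lambda(E)$. If the original rewards are 0 and the added rewards are 1, then (11) is an equality with $\delta=1$. This completes part 1.

Now give these clones any common reward $s$. The new rating is $(sT+\operatorname{Tr}(K^{-1}A))/d$, and $0\le\operatorname{Tr}(K^{-1}A)\le d-T$. Since $\Lambda(E)\to d-1$ as $E\to\infty$, clones arbitrarily close to $v$ can bring the rating arbitrarily close to $s$. Apply this with $s=0$ to a benchmark consisting of $(v,0)$ and many copies of each $(e_j,1)$. Its initial rating is arbitrarily close to 1, which proves part 3.

### A.3 Random Clones

The function $T=d-\operatorname{Tr}((C+B)^{-1}C)$ is concave in $B$. With $\bar B=\mathbb EB$, Jensen's inequality gives
$$\mathbb ET\le\operatorname{Tr}\psi\big(\bar B^{1/2}C^{-1}\bar B^{1/2}\big).$$
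In the basis $v,u_1,\dots,u_{d-1}$, this matrix has diagonal entries $\alpha_Mh_v$ and $\epsilon_Mu_j^TC^{-1}u_j$. Since $\psi$ is concave,
$$\mathbb ET\le\psi(\alpha_Mh_v)+\sum_j\psi(\epsilon_Mu_j^TC^{-1}u_j)\le\psi(\alpha_Mh_v)+(d-1)\psi(\epsilon_M\bar h).$$
With (11), this proves part 2. □

## B DERIVATION OF THE LOWER BOUNDS

We prove Theorem 4.6. Call orthonormal bases of $\mathbb R^n$ *incoherent* if vectors from different bases have inner products of absolute value at most $1/3$. There exist $q$ incoherent bases whenever $q=1$ or $nq\le e^{n/36}$.

To see this, choose the bases independently and uniformly. A uniform unit vector $p$ satisfies $\Pr(\langle p,e_1\rangle\ge t)\le e^{-nt^2/2}$ for $0\le t<1$ [2, Lemma 2.2]. Each of the fewer than $(nq)^2/2$ relevant pairs thus fails with probability at most $2e^{-n/18}$, and a union bound applies.

### B.1 Cluster Influence

The empty benchmark has rating 0, and a single prompt is a cluster. For $m\le d$, add $m$ orthonormal prompts with reward 1. The result is separated and has rating $m/((1+\gamma)d)$.

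For $m=qd$, add $q$ incoherent bases of $\mathbb R^d$ with reward 1. The result is separated and has second moment $qI$. Its rating is $f(q)=m/(m+\gamma d)$.

### B.2 Clone Modulus

Let $n=\lfloor d/2\rfloor\ge d/3$ and $q=\max\{1,\lfloor m/(2n)\rfloor\}$. If $q\ge2$, then $m>d$, so $nq\le m/2\le e^{d/72}/2\le e^{n/36}$. Hence there are $q$ incoherent bases $(p_{kj})_{j\le n}$ of $\mathbb R^n$.

Let $\mathcal D(\varphi)$ consist of the $2nq$ prompts
$$(\pm\cos\varphi\;p_{kj},\ \sin\varphi\;e_j)\in\mathbb R^{2n}\subseteq\mathbb R^d,$$
all with reward 1. If $\sin^2\varphi\le1/4$, distinct prompts have inner product at most $\frac13\cos^2\varphi+\sin^2\varphi\le\frac12$. The benchmark is then separated, since $b\le1$. The signs cancel the off-diagonal blocks of its second moment, so
$$F(\mathcal D(\varphi))=\frac nd\big[f(2q\cos^2\varphi)+f(2q\sin^2\varphi)\big].$$

Let $\varphi_*=\arcsin(1/(2\sqrt q))\le1/\sqrt q$. By concavity of $f$,
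$$F(\mathcal D(\varphi_*))-F(\mathcal D(0))=\frac nd\big[f(\tfrac12)+f(2q-\tfrac12)-f(2q)\big]\ge\frac\zeta3,$$
where $\zeta=f(\frac12)+f(\frac32)-f(2)$. Strict concavity and $f(0)=0$ give $\zeta>0$.

Divide $[0,\varphi_*]$ into $\lceil1/(\rho\sqrt q)\rceil$ equal steps. In each step every prompt moves by at most $\rho$. The multiset union of two consecutive benchmarks extends each by $\rho$-clones of $2nq$ prompts. Each step therefore changes $F$ by at most $2\omega_F(2nq,\rho)$. Summing over the steps,
$$\omega_F(2nq,\rho)\ge\frac\zeta{12}\min\{1,\rho\sqrt q\}.\tag{12}$$

If $m\ge2n$, then $2nq\le m$ and $q\ge m/(2d)$. So (12) gives $\omega_F(m,\rho)\ge\frac\zeta{24}\min\{1,\rho\sqrt{m/d}\}$.

If $m<2n$, then $q=1$. Clones of $2n$ parents can be added in $\lceil2n/m\rceil\le2d/m$ rounds of at most $m$ parents each. So (12) gives $\omega_F(m,\rho)\ge\frac\zeta{24}\rho m/d$.

In both cases the claim holds with $c_\gamma=\zeta/24$. □

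## C COMPUTING THE RATING

We prove Proposition 4.8.

**Rounding the strengths.** Let $W_L\subseteq W(\mathcal D)$ be the weights certified with strengths in $\{1/L,2/L,\dots,1\}$. Given any certificate, round its strengths down to multiples of $1/L$ and delete the tokens of strength zero. This creates no conflicts. The total mass is at most $N$, so the matrix with columns $\sqrt{x_\ell r_{i_\ell}}\,t_\ell v_{i_\ell}$ changes by at most $\sqrt N/L$ in Frobenius norm. The same holds with $1-r_{i_\ell}$ in place of $r_{i_\ell}$. By Lemmas 4.2(2) and 4.3, restricting both players to $W_L$ changes the rating by at most $\sqrt{N/(\gamma d)}/L$. Choose $L$ so that this is at most $\eta/3$.

**The strategy set.** Tokens with the same prompt and strength have orthogonal vectors, and they can be merged by adding these vectors. Hence $W_L$ is a linear image of the theta body of the conflict graph on the $NL$ prompt–strength pairs. It is compact and convex. Euclidean projection onto it is a convex quadratic problem over that body, which is solvable in polynomial time by Section 2.4.

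**Solving the game.** The payoff is concave in $w$ and convex in $u$. With $K=\gamma I+P_w+Q_u$,
$$\frac{\partial\Phi}{\partial w_i}=r_i\,v_i^TK^{-1}(\gamma I+Q_u)K^{-1}v_i,\qquad \frac{\partial\Phi}{\partial u_i}=-(1-r_i)\,v_i^TK^{-1}P_wK^{-1}v_i .$$
Both have absolute value at most $1/\gamma$. Each gradient thus has norm at most $\sqrt N/\gamma$, and $W_L$ has diameter at most $\sqrt N$.

Let both players run projected online gradient steps [17] of size $\gamma/\sqrt T$ for $T$ rounds. With step size $s$, diameter $D$ and gradient bound $G$, the regret of this method is at most $D^2/(2s)+sG^2T/2$. Here that is $N\sqrt T/\gamma$.

The advocate's regret bound shows that the average payoff is at least $\max_w\min_u\Phi-N/(\gamma\sqrt T)$. The critic's bound, together with concavity in $w$, shows that it is at most $\max_w\min_u\Phi+N/(\gamma\sqrt T)$. Taking $T=\lceil(3N/(\gamma d\eta))^2\rceil$ gives a rating error of at most $\eta/3$.

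Finally, the payoff and its gradient are Lipschitz on the unit cube, with constants polynomial in $N$ and $1/\gamma$. Errors in the projections and gradients enter the regret bound additively. Inverse-polynomial precision therefore keeps the remaining error below $\eta/3$. □
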